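\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\MP}{\mathcal{M}_{PEV}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\IP}{\mathcal{I}_{PEV}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ind}{\operatorname{ind}}

\title{Ambiguity and Hardness of Total Causal Effects\\ under Partial Homoscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data from a linear Gaussian structural causal model on $d$ variables leave up to $2^{d-2}+1$ candidate values for a total causal effect. Recent work shows that one assumption, a shared error variance for the cause and the response, singles out one candidate for almost every distribution in the model. We study what this assumption achieves in the worst case. We prove that the largest number of candidates that survive it is exactly $2^{d-2}$. The maximum is attained by distributions without any conditional independence, whose effects form a shifted set of subset sums. Along these non-generic families, for fixed $d$ and large samples, every asymptotically valid confidence region is on average at least as long as the region that ignores the assumption, up to a factor that can be made arbitrarily close to one. Furthermore, deciding the causal direction from the covariance matrix is NP-hard under Turing reductions. This holds on well-conditioned, relatively open classes of models in which the direction is identified with a constant margin and can be learned from $O(d)$ observations.
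\end{abstract}

\section{Introduction}
\label{sec:intro}

Structural causal models describe how a system of random variables responds to interventions \cite{Pearl}. When the causal graph is known, the total effect of one variable on another in a linear model is a regression coefficient. When the graph is unknown and the errors are Gaussian, every ordering of the variables explains the observational distribution, and one is left with a list of possible effects \cite{Maathuis}. For $d$ variables, this list has up to $2^{d-2}+1$ entries.

Assumptions on the error variances shorten the list. If all error variances are equal, then every distribution in the model determines the effect \cite{Peters}, and a greedy comparison of conditional variances finds it in polynomial time \cite{Chen,Ghoshal}. Wu and Drton \cite{Wu} characterize model equivalence when variances are equal only within known groups. Building on their result, Strieder and Drton \cite{Strieder} prove that a single equality, between the error variances of the cause and the response, identifies the effect for almost every distribution. They also exhibit a distribution on three variables that is compatible with two effects. For inference, they propose an estimator and a confidence region based on a search through $2\cdot 3^{d-2}$ pairs of parent sets.

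These results leave two questions open. The first is how much of the list can survive. A covariance matrix has about $d^2/2$ free entries, and each surviving candidate imposes an equation on them. Counting parameters thus suggests that partial homoscedasticity always removes all but polynomially many candidates. The second question is whether the exhaustive search can be replaced by an efficient algorithm, at least when the answer is statistically clear.

We give negative answers to both hopes. In Section~\ref{sec:ambiguity}, we show that the maximal number of surviving effects is exactly $2^{d-2}$, so the assumption improves the worst case by one candidate. Our construction rests on a conditioning property of Gaussian power series, which Peres and Vir\'ag \cite[Proposition~12]{Peres} used to study random zeros. In Section~\ref{sec:length}, we deduce that on suitable non-generic families the assumption yields essentially no gain in the asymptotic average length of a confidence region. Lengths of confidence intervals after causal discovery are also studied by Zhao \cite{Zhao}, for weak edges and unrestricted error variances.

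In Section~\ref{sec:hard}, we show that it is NP-hard to decide whether the effect is zero or close to $1/2$, even on well-conditioned classes where the estimator of \cite{Strieder} needs only $O(d)$ observations to do so. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time test succeeds on these classes, even if it may fail on a null set. Related hardness results concern learning sparse discrete Bayesian networks \cite{Chickering} and finding invariant regressions across environments \cite{Gu}. In our setting, there is one Gaussian environment, and the only constraint on the model is one equality of variances.

\section{Background}
\label{sec:back}

In this section, we fix notation, following \cite{Strieder}, and define the sets of effects that we want to count.

\subsection{Linear Models and Adjustment Sets}

Let $d\ge3$. A linear Gaussian structural causal model (SCM) postulates $X=BX+\varepsilon$, where $\varepsilon\sim\N(0,\operatorname{diag}(\omega_1,\dots,\omega_d))$ and $B$ is supported on a directed acyclic graph (DAG). Since coefficients may vanish, it suffices to consider the set $\mathcal G(d)$ of complete DAGs, that is, of causal orderings $<_G$. We write $p(k)$ for the parents of node $k$ and
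\[
\Sigma_{k,l|S}:=\Sigma_{k,l}-\Sigma_{k,S}(\Sigma_{S,S})^{-1}\Sigma_{S,l}
\]
for conditional covariances. Each positive definite $\Sigma$ arises from exactly one SCM on each $G\in\mathcal G(d)$, and this SCM has error variances $\omega_k=\Sigma_{k,k|p(k)}$.

Throughout, $i$ is the potential cause, $j$ is the response, and $W:=\{1,\dots,d\}\setminus\{i,j\}$. For $S\subseteq W$, put
\[
a(S):=\Sigma_{i,i|S},\qquad b(S):=\Sigma_{j,j|S\cup\{i\}},\qquad \beta(S):=\Sigma_{j,i|S}/\Sigma_{i,i|S}.
\]
The total causal effect of $X_i$ on $X_j$ entailed by $G$ is $\varphi(G,\Sigma)=\beta(p(i))$ if $i<_Gj$, and $\varphi(G,\Sigma)=0$ otherwise.

\subsection{Sets of Compatible Effects}

Without assumptions on the error variances, the possible effects form the set
\[
\I(\Sigma):=\{\beta(S):S\subseteq W\}\cup\{0\},
\]
which has at most $2^{d-2}+1$ elements. \emph{Partial homoscedasticity} is the assumption $\omega_i=\omega_j$. It defines the models
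\[
\MP(G):=\{\Sigma\text{ positive definite}:\Sigma_{i,i|p(i)}=\Sigma_{j,j|p(j)}\},\qquad
\MP:=\bigcup_{G\in\mathcal G(d)}\MP(G).
\]
We call $G$ \emph{compatible} with $\Sigma$ if $\Sigma\in\MP(G)$, and we define
\[
\IP(\Sigma):=\{\varphi(G,\Sigma):G\text{ is compatible with }\Sigma\}.
\]
An ordering with $i<_Gj$ has $p(i)=S$ and $p(j)=T\cup\{i\}$ for some $S\subseteq T\subseteq W$, and every such pair $(S,T)$ occurs. The ordering is compatible exactly when $a(S)=b(T)$.

A statement holds for \emph{almost all} $\Sigma$ in a subset of $\MP$ if, for each $G$, the exceptions form a Lebesgue null set in the coefficients and the $d-1$ free variances that parametrize $\MP(G)$. The generic identifiability theorem of \cite{Strieder} states that $|\IP(\Sigma)|=1$ for almost all $\Sigma\in\MP$.

\section{Ambiguity under Partial Homoscedasticity}
\label{sec:ambiguity}

In this section, we determine the maximum of $|\IP(\Sigma)|$. The proof of the upper bound also indicates where to look for an example that attains it.

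\subsection{An Upper Bound}

\begin{lemma}\label{lem:upper}
Let $\Sigma$ be positive definite.
\begin{enumerate}
\item[(i)] Suppose that the values $\beta(S)$ are pairwise distinct and that every $S\subseteq W$ equals $p(i)$ in some compatible ordering. Then $a(S)=b(S)$ for all $S\subseteq W$.
\item[(ii)] Suppose that $a(S)=b(S)$ for all $S\subseteq W$. If an ordering with $j<_Gi$ is compatible, then $\beta(p(j))=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $R_S:=X_i-\E[X_i\mid X_S]$, so that $\beta(S)=\operatorname{Cov}(X_j,R_S)/\operatorname{Var}(R_S)$. For $S\subsetneq T$, we have $a(S)-a(T)=\operatorname{Var}(R_S-R_T)$. If this difference were zero, then $R_S=R_T$ and $\beta(S)=\beta(T)$. Hence $a$ is strictly decreasing under inclusion. We now use downward induction on $|S|$. By assumption, $a(S)=b(T)$ for some $T\supseteq S$. If $T\ne S$, the induction hypothesis gives $b(T)=a(T)<a(S)$, which is a contradiction. Thus $T=S$.

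(ii) Put $S=p(j)$. Since $S\subseteq p(i)$, compatibility gives
\[
a(S)\ge\Sigma_{i,i|p(i)}=\Sigma_{j,j|S}=b(S)+\beta(S)^2a(S)=\big(1+\beta(S)^2\big)a(S).\qedhere
\]
\end{proof}

Suppose that $|\IP(\Sigma)|=2^{d-2}+1$. Then the values $\beta(S)$ are distinct and non-zero. Each is entailed by a compatible ordering, which must have $p(i)=S$. The value zero must come from a compatible ordering with $j<_Gi$. Parts (i) and (ii) together rule this out, and therefore
\begin{equation}\label{eq:upper}
|\IP(\Sigma)|\le2^{d-2}.
\end{equation}

\subsection{A Family That Is Closed under Conditioning}

By Lemma~\ref{lem:upper}, retaining $2^{d-2}$ distinct non-zero effects requires us to solve all $2^{d-2}$ equations $a(S)=b(S)$ at once. We do so with a family of covariance matrices that reproduces itself under conditioning.

Let $\zeta_0,\zeta_1,\dots$ be independent standard normal variables, and put $F(z):=\sum_{n\ge0}\zeta_nz^n$ for $|z|<1$. Choose $\psi\in\R$ and distinct non-zero points $x_k\in(-1,1)$, $k\in W$. With $s_k:=(1-x_k^2)^{1/2}$, define
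\begin{equation}\label{eq:series}
X_i:=F(0),\qquad X_j:=F'(0)+\psi F(0),\qquad X_k:=s_kF(x_k)\quad(k\in W).
\end{equation}
Setting $x_i:=0$ and $s_i:=1$, the covariance matrix $\Sigma=\Sigma(x,\psi)$ has the entries
\begin{equation}\label{eq:family}
\Sigma_{k,l}=\frac{s_ks_l}{1-x_kx_l},\qquad \Sigma_{j,k}=s_k(x_k+\psi),\qquad \Sigma_{j,j}=1+\psi^2\qquad(k,l\ne j).
\end{equation}
This matrix is positive definite. Indeed, if $\sum_k\lambda_kX_k=0$, then $\sum_{k\in W}\lambda_ks_kx_k^n=0$ for all $n\ge2$. Vandermonde's determinant gives $\lambda_k=0$ for $k\in W$, and then $\lambda_j=\lambda_i=0$. Finally, put
\[
c_k:=x_k-1/x_k\quad(k\in W),\qquad c_S:=\sum_{k\in S}c_k .
\]

Peres and Vir\'ag \cite[Proposition~12]{Peres} show, for complex coefficients, that conditioning $F$ to vanish at a point multiplies it in distribution by a M\"obius factor. The next lemma is a finite-dimensional form of this property, which we verify directly. What matters for us is that the same factor appears at $i$ and at $j$.

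\begin{lemma}\label{lem:closed}
For $S\subseteq W$, the conditional covariance matrix of the remaining variables given $X_S$ is
\[
D_S\,\Sigma(x_{W\setminus S},\psi+c_S)\,D_S,
\]
where $D_S$ is an invertible diagonal matrix with $(D_S)_{i,i}=(D_S)_{j,j}=\prod_{k\in S}x_k$.
\end{lemma}

\begin{proof}
First let $S=\{r\}$. Write $x=x_r$, $\psi'=\psi+c_r$ and $\mu(z)=(x-z)/(1-xz)$. Expanding both sides verifies the identities
\begin{align*}
\frac1{1-yz}-\frac{1-x^2}{(1-xy)(1-xz)}&=\frac{\mu(y)\mu(z)}{1-yz},\\
z+\psi-\frac{(1-x^2)(x+\psi)}{1-xz}&=x\,\mu(z)\,(z+\psi'),\\
1+\psi^2-(1-x^2)(x+\psi)^2&=x^2(1+\psi'^2).
\end{align*}
Take $z=x_k$ and $y=x_l$ with $k,l\notin\{j,r\}$. Since $\Sigma_{r,r}=1$, the left-hand sides are $\Sigma_{k,l|r}/(s_ks_l)$, $\Sigma_{j,k|r}/s_k$ and $\Sigma_{j,j|r}$. Thus the claim holds with diagonal entry $x$ at $j$ and $\mu(x_k)\ne0$ at $k\ne j$. In particular, the entry at $i$ is $\mu(0)=x$. Conditioning commutes with rescaling the coordinates, so the general case follows by induction on $|S|$.
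\end{proof}

By Lemma~\ref{lem:closed}, the conditional covariance matrix of $(X_i,X_j)$ given $X_S$ is
\[
\Big(\prod_{k\in S}x_k^2\Big)\begin{pmatrix}1&\psi+c_S\\ \psi+c_S&1+(\psi+c_S)^2\end{pmatrix}.
\]
Consequently,
\begin{equation}\label{eq:all}
a(S)=b(S)=\prod_{k\in S}x_k^2\qquad\text{and}\qquad\beta(S)=\psi+c_S\qquad\text{for all }S\subseteq W.
\end{equation}
Every ordering that places $j$ immediately after $i$ is therefore compatible. By Lemma~\ref{lem:upper}(ii), orderings with $j<_Gi$ contribute no further value. Moreover, $x\mapsto x-1/x$ maps $(-1,1)\setminus\{0\}$ bijectively onto $\R\setminus\{0\}$, so the $c_k$ may be any distinct non-zero numbers. Together with \eqref{eq:upper}, this proves the first two parts of the following result.

\begin{theorem}\label{thm:count}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] For every $\psi\in\R$ and all distinct non-zero numbers $c_k$, $k\in W$, there is a $\Sigma\in\MP$ with
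\[
\IP(\Sigma)=\Big\{\psi+\sum_{k\in S}c_k:S\subseteq W\Big\}.
\]
\item[(b)] The maximum of $|\IP(\Sigma)|$ over $\Sigma\in\MP$ is exactly $2^{d-2}$.
\item[(c)] Every neighborhood of the identity matrix contains a $\Sigma$ that satisfies no conditional independence and has $|\I(\Sigma)|=2^{d-2}+1$ and $\IP(\Sigma)=\I(\Sigma)\setminus\{0\}$.
\end{enumerate}
\end{theorem}

Part (c) is proved in Appendix~\ref{apd:faithful}. It shows that the bound does not improve if one adds faithfulness, in the usual sense of conditional independence, or an upper bound larger than one on the condition number.

\begin{example}
Take $d=4$, $i=1$, $j=2$, $(x_3,x_4)=(1/2,1/3)$ and $\psi=2$. Omitting the irrelevant scale factors $s_k$ gives the following covariance matrix. All four adjustment sets satisfy the equal variance constraint, and they entail effects of both signs.
\[
\Sigma=\begin{pmatrix}1&2&1&1\\2&5&5/2&7/3\\1&5/2&4/3&6/5\\1&7/3&6/5&9/8\end{pmatrix}
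\qquad\qquad
\begin{array}{ccc}
\toprule
p(1)&\omega_1=\omega_2&\text{effect}\\
\midrule
\emptyset&1&2\\
\{3\}&1/4&1/2\\
\{4\}&1/9&-2/3\\
\{3,4\}&1/36&-13/6\\
\bottomrule
\end{array}
\]
For general $d$, choosing $\psi=0$ and the numbers $1/2,1/4,\dots,1/2^{d-2}$ as the $c_k$ makes $\IP(\Sigma)$ the grid of $2^{d-2}$ equally spaced points in $[0,1)$.
\end{example}

\section{Limits of Causal Inference}
\label{sec:inference}

We now turn from identification to inference. We observe $n$ independent copies of $X\sim\N(0,\Sigma)$, with empirical covariance matrix $\widehat\Sigma=\frac1n\sum_{l=1}^nX^{(l)}(X^{(l)})^T$.

\subsection{Length of Confidence Regions}
\label{sec:length}

Let $C_n\subseteq\R$ be a confidence region, jointly measurable in the data and the effect, and write $|C_n|$ for its Lebesgue measure. We call $C_n$ \emph{asymptotically valid} under partial homoscedasticity if
\begin{equation}\label{eq:valid}
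\liminf_{n\to\infty}P_\Sigma\big(\varphi(G,\Sigma)\in C_n\big)\ge1-\alpha
\qquad\text{for all }G\in\mathcal G(d)\text{ and }\Sigma\in\MP(G).
\end{equation}
This is the pointwise guarantee established in \cite{Strieder}, and it involves no uniformity in $\Sigma$. Our benchmark is the region $C_n^{gen}$ of \cite[Theorem~4.1]{Strieder}, which is valid without any variance assumption. In our notation, it reads
\[
C_n^{gen}=\{0\}\cup\bigcup_{S\subseteq W}\big[\widehat\beta(S)-r_S,\ \widehat\beta(S)+r_S\big],
\qquad r_S^2=\frac{\widehat b(S)}{\widehat a(S)}\big(e^{z^2/n}-1\big),
\]
where hats denote evaluation at $\widehat\Sigma$ and $z$ is the $(1-\alpha/2)$-quantile of $\N(0,1)$.

\begin{theorem}\label{thm:length}
Fix $d\ge3$, $\alpha\in(0,1)$ and points $x_k$ for which the sums $c_S$ are pairwise distinct. Let $\E_\psi$ denote expectation under $\Sigma(x,\psi)$. Every region that satisfies \eqref{eq:valid} has
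\[
\liminf_{n\to\infty}\sqrt n\int_0^1\E_\psi|C_n|\,d\psi\ \ge\ 2^{d-1}z\prod_{k\in W}|x_k|,
\]
whereas
\[
\limsup_{n\to\infty}\sqrt n\,\sup_{\psi}\E_\psi|C_n^{gen}|\ \le\ 2^{d-1}z.
\]
The points can be chosen so that $\prod_{k\in W}|x_k|$ is arbitrarily close to one.
\end{theorem}

We defer the proof to Appendix~\ref{apd:length}.

The simulations in \cite{Strieder} show that variance assumptions can make confidence regions more informative. By Theorem~\ref{thm:length}, no method can turn partial homoscedasticity into a fixed percentage gain in expected length that holds uniformly over the model for large $n$. The families $\Sigma(x,\psi)$ are null sets, so this does not conflict with gains at generic distributions.

\subsection{Computing the Causal Direction}
\label{sec:hard}

The second obstacle is not confined to a null set. We measure the extent to which an ordering violates partial homoscedasticity by
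\[
\Delta(G,\Sigma):=\big|\log\Sigma_{i,i|p(i)}-\log\Sigma_{j,j|p(j)}\big|.
\]
Let $\mathcal M^\circ$ be the set of all $\Sigma\in\MP$ whose eigenvalues lie in $(1/2,7)$. For a margin $\gamma>0$, define
\begin{align*}
\HH_0(d,\gamma)&:=\{\Sigma\in\mathcal M^\circ:\ j<_Gi\text{ for all $G$ with }\Delta(G,\Sigma)\le\gamma\},\\
\HH_1(d,\gamma)&:=\{\Sigma\in\mathcal M^\circ:\ 0.49<\varphi(G,\Sigma)<0.51\text{ for all $G$ with }\Delta(G,\Sigma)\le\gamma\}.
\end{align*}
The effect is zero on $\HH_0$ and close to $1/2$ on $\HH_1$. In both classes, every ordering with the wrong direction misses the variance equality by a factor larger than $e^\gamma$. Both classes are relatively open in $\MP$.

The maximal dual likelihood of an ordering $G$, computed in \cite[Section~4.1]{Strieder}, can be written as
\[
\log\det\widehat\Sigma-d-2\log\cosh\big(\Delta(G,\widehat\Sigma)/2\big).
\]
To see this, note that the conditional entries of $\widehat\Sigma^{-1}$ used there are the reciprocals of the $\widehat\Sigma_{k,k|p(k)}$, and that $\prod_k\widehat\Sigma_{k,k|p(k)}=\det\widehat\Sigma$. Thus the estimator of \cite{Strieder} selects the orderings $\widehat G$ that minimize $\Delta(G,\widehat\Sigma)$.

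By a \emph{polynomial-time test}, we mean a randomized algorithm that runs in time polynomial in $d$ and reads independent observations rounded to polynomially many binary digits. Its sample size may be any polynomial in $d$.

\begin{theorem}\label{thm:hard}
There are absolute constants $\gamma>0$ and $K<\infty$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$, $n\ge K(d+\log(1/\delta))$ and $\Sigma\in\HH_0(d,\gamma)\cup\HH_1(d,\gamma)$. With probability at least $1-\delta$, every minimizer $\widehat G$ orders $i$ and $j$ correctly.
\item[(b)] Given $d$ and a rational matrix $\Sigma$ that is promised to lie in $\HH_0(d,\gamma)\cup\HH_1(d,\gamma)$, deciding which class contains it is NP-hard under polynomial-time Turing reductions.
\item[(c)] Let $0\le\alpha<\alpha'\le1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial-time test that, for all $d$, rejects with probability at most $\alpha$ for almost all $\Sigma\in\HH_0(d,\gamma)$ and with probability at least $\alpha'$ for almost all $\Sigma\in\HH_1(d,\gamma)$.
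\end{enumerate}
\end{theorem}

We defer the proof to Appendix~\ref{apd:hard}. It encodes one undirected graph for each causal direction, such that the variance equality can be reached in that direction when the graph has a large independent set. The constant $\gamma$ comes from the PCP theorem and is small, so $K$ is correspondingly large.

Since part (c) permits failure on a null set, it also applies to methods that assume faithfulness and exact identifiability of the effect. For confidence regions, it has the following consequence unless $\mathrm{NP}=\mathrm{RP}$. Suppose a region uses polynomially many observations, has coverage $1-\alpha$ on $\HH_0$, and allows one to check in polynomial time whether it contains zero. Then it cannot exclude zero throughout $\HH_1$ with any fixed probability above $\alpha$.

The reduction is nearly linear in size. An algorithm for the problem in (b) whose running time is $2^{O(d^{1-\eta})}$ times a polynomial in the input length, for some $\eta\in(0,1)$, would decide 3-SAT with $L$ clauses in time $2^{O(L^{1-\eta/2})}$. This would contradict the Satisfiability Hypothesis of Stearns and Hunt. We refer to \cite{MIT} for this hypothesis and its status after the refutation of the Exponential Time Hypothesis, which we do not use.

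\section{Conclusion}

Full homoscedasticity identifies a total causal effect for every distribution in the model and allows it to be computed in polynomial time. We have shown that both properties fail strongly when only the cause and the response share an error variance. The number of compatible effects can be as large as $2^{d-2}$, one less than the maximum without any assumption, and this value is exact. On suitable extremal families, the assumption gives essentially no gain in the asymptotic average length of confidence regions. Even when the causal direction is identified with a constant margin, finding it is NP-hard.

These are worst-case results. We do not know whether the direction can be computed efficiently for natural random models, or whether hardness persists for arbitrarily large margins at a bounded condition number.

\appendix

\section{Proof of Theorem \ref{thm:count}(c)}
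\label{apd:faithful}

\begin{proof}
Fix the points $x_k$. We first show that, for all but finitely many $\psi$, no conditional covariance of $\Sigma(x,\psi)$ vanishes. By Lemma~\ref{lem:closed}, conditioning on a subset of $W$ only rescales the coordinates and shifts $\psi$. It therefore suffices to treat conditioning sets contained in $\{i,j\}$.

The entries in \eqref{eq:family} are non-zero unless $\psi=-x_k$ for some $k\ne j$. For $k,l\in W$, we have
\[
\Sigma_{j,k|i}=s_kx_k,\qquad
\Sigma_{k,l|i}=\frac{s_ks_l\,x_kx_l}{1-x_kx_l},\qquad
\Sigma_{k,l|\{i,j\}}=\frac{s_ks_l\,(x_kx_l)^2}{1-x_kx_l},
\]
and none of these is zero. Finally, for $k,l\ne j$, the covariance $\Sigma_{k,l|j}$ is a rational function of $\psi$ that equals $\Sigma_{k,l}\ne0$ at $\psi=-x_k$. Hence it has finitely many zeros.

Now relabel $W$ as $\{1,\dots,d-2\}$ and take
\begin{equation}\label{eq:tanh}
x_k=\tanh(kt),\qquad t\ge1.
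\end{equation}
Then $c_k=-2/\sinh(2kt)$. Thus $|c_{k+1}|\le|c_k|/2$, and the sums $c_S$ are distinct. Moreover, $s_k=1/\cosh(kt)$ and $\Sigma_{k,l}=1/\cosh((k-l)t)$ for $k,l\in W$. It follows that $\Sigma(x,\psi)$ tends to the identity as $t\to\infty$ and $\psi\to0$. Choose $t$ large, and then choose $\psi$ small and outside the finite exceptional set. The values $\beta(S)=\psi+c_S$ are distinct, and they are non-zero because $\Sigma_{j,i|S}\ne0$. They make up $\IP(\Sigma)$ by \eqref{eq:all} and Lemma~\ref{lem:upper}(ii).
\end{proof}

\section{Proof of Theorem \ref{thm:length}}
\label{apd:length}

\begin{proof}
We start with the benchmark. By \eqref{eq:all} and Bartlett's decomposition, $\widehat b(S)/\widehat a(S)$ is the ratio of two independent chi-squared variables with $n-|S|-1$ and $n-|S|$ degrees of freedom. Its mean does not depend on $\psi$ and tends to one. Jensen's inequality gives $\limsup_n\sqrt n\sup_\psi\E_\psi r_S\le z$. The upper bound follows from $|C_n^{gen}|\le\sum_S2r_S$.

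For the lower bound, we apply the classical averaging argument for expected length (see, e.g., \cite{Pratt}) near each compatible effect. Put $\omega:=\prod_{k\in W}x_k^2=b(W)$. By \eqref{eq:series}, the law of $(X_i,X_W,X_j-\psi X_i)$ does not depend on $\psi$. Given $(X_i,X_W)$, the variable $X_j-\psi X_i$ is normal with variance $\omega$ and a known mean. Hence the likelihood of $\psi$ is proportional to $\exp\{-(\psi-\widehat\psi)^2/(2\sigma_n^2)\}$, where $\widehat\psi$ is the least squares estimator,
\[
\sigma_n^2=\omega\Big/\sum_{l=1}^n\big(X_i^{(l)}\big)^2,\qquad\text{and}\qquad(\widehat\psi-\psi)/\sigma_n\sim\N(0,1).
\]
Draw $\psi$ uniformly from $[0,1]$, and let $P$ and $\E$ refer to the joint law of $\psi$ and the data. The event
\[
E_n:=\Big\{n^{-1/4}\le\widehat\psi\le1-n^{-1/4},\ \ \big|\sigma_n\sqrt{n/\omega}-1\big|\le n^{-1/4}\Big\}
\]
has probability tending to one. The posterior of $\psi$ is $\N(\widehat\psi,\sigma_n^2)$ truncated to $[0,1]$. Uniformly on $E_n$, it is within total variation distance $o(1)$ of the untruncated normal law.

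Let $2\kappa>0$ be the smallest distance between two of the sums $c_S$. The open intervals $J_S$ with centers $\widehat\psi+c_S$ and radius $\kappa$ are disjoint. With $\ell_S:=|C_n\cap J_S|$, we thus have $|C_n|\ge\sum_S\ell_S$.

A set of Lebesgue measure $\ell$ has probability at most $H(\ell/\sigma)$ under a normal law with variance $\sigma^2$, where $H(u):=2\Phi(u/2)-1$ and $\Phi$ is the standard normal distribution function. The function $H$ is concave on $[0,\infty)$ and satisfies $H(2z)=1-\alpha$. Furthermore, $\sigma_n\to0$ uniformly on $E_n$, so the posterior probability of $\psi+c_S\notin J_S$ is $o(1)$. Therefore, uniformly on $E_n$,
\[
P(\psi+c_S\in C_n\mid\text{data})\le H(\ell_S/\sigma_n)+o(1)\le1-\alpha+H'(2z)\big(\ell_S/\sigma_n-2z\big)+o(1).
\]
Taking expectations yields
\[
P(\psi+c_S\in C_n)\le1-\alpha+H'(2z)\big(\E[\mathbf 1_{E_n}\ell_S/\sigma_n]-2z\big)+o(1).
\]
For every $\psi$, the value $\psi+c_S$ is entailed by an ordering compatible with $\Sigma(x,\psi)$. By \eqref{eq:valid} and Fatou's lemma, the left-hand side has limit inferior at least $1-\alpha$. Since $H'(2z)>0$, we obtain $\liminf_n\E[\mathbf 1_{E_n}\ell_S/\sigma_n]\ge2z$, and hence $\liminf_n\sqrt n\,\E\ell_S\ge2z\sqrt\omega$. Summing over the $2^{d-2}$ sets $S$ proves the lower bound. The last assertion follows by letting $t\to\infty$ in \eqref{eq:tanh}.
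\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
\label{apd:hard}

Write $\ind(\Gamma)$ for the size of a largest independent set of an undirected graph $\Gamma$. We use the following standard consequence of the PCP theorem with quasi-linear size \cite{Dinur}. It is obtained by degree reduction \cite{PY} and passage to the conflict graph \cite{Feige}.

\begin{theorem}[\cite{Dinur,Feige,PY}]\label{thm:pcp}
There are constants $D\in\mathbb N$ and $\epsilon\in(0,1)$ and a polynomial-time algorithm with the following property. It maps a 3-CNF formula with $L$ clauses to a graph $\Gamma$ of maximum degree at most $D$ on $m=O(L\operatorname{polylog}L)$ vertices and an integer $0\le s\le m$. If the formula is satisfiable, then $\ind(\Gamma)\ge s$. Otherwise, $\ind(\Gamma)\le s-\epsilon m$.
\end{theorem}

We call $(\Gamma,s)$ a \emph{yes-instance} in the first case and a \emph{no-instance} in the second. We may assume that $m$ is a perfect square. Indeed, it suffices to add at most $3m$ isolated vertices, raise $s$ by their number, and divide $\epsilon$ by four.

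\begin{lemma}\label{lem:gadget}
There is an absolute constant $\gamma\in(0,1)$ with the following property. From two instances $(\Gamma_0,s_0)$ and $(\Gamma_1,s_1)$ with $m_0$ and $m_1$ vertices, one can compute in polynomial time a rational covariance matrix $\Sigma$ of dimension $d=2m_0+2m_1+4$ with eigenvalues in $(1/2,7)$. If $(\Gamma_t,s_t)$ is a yes-instance and $(\Gamma_{1-t},s_{1-t})$ is a no-instance, then $\Sigma\in\HH_t(d,\gamma)$.
\end{lemma}

\begin{proof}
We use two small rational constants $\tau,\rho>0$, where $\tau\le1/(2D+2)$ and $\rho$ is the square of a rational number. We choose $\tau$ first and then $\rho$, depending only on $D$ and $\epsilon$. All constants in $O(\cdot)$ depend only on $D$, and matrix errors are in operator norm.

\medskip\noindent\emph{Step 1: The distribution.}
Let $Y=(X_i,X_j)^T$ be centered Gaussian with precision matrix
\[
P_\emptyset:=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.
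\]
All other variables are noisy linear measurements of $Y$. Two of them are
\[
X_{h_1}:=X_i+\xi_{h_1},\qquad X_{h_0}:=X_j+\xi_{h_0},\qquad\xi_{h_t}\sim\N(0,1/\nu_t),
\]
where $\nu_0$ and $\nu_1$ are specified below. The rest form two blocks. Put
\[
u_1=\begin{pmatrix}1\\2\end{pmatrix},\quad v_1=\begin{pmatrix}3\\-2\end{pmatrix},\qquad
u_0=\begin{pmatrix}2\\1\end{pmatrix},\quad v_0=\begin{pmatrix}-2\\3\end{pmatrix}.
\]
For $t\in\{0,1\}$, let $U_t$ be the $2m_t\times2$ matrix whose first $m_t$ rows equal $u_t^T$ and whose last $m_t$ rows equal $v_t^T$. Let $M_t$ be the identity minus the adjacency matrix of $\Gamma_t$. Block $t$ is the vector
\[
Z_t:=\sqrt{\rho/m_t}\;U_tY+\xi_t,\qquad \xi_t\sim\N(0,I-\tau A_t),\qquad
A_t:=\begin{pmatrix}0&M_t\\M_t&0\end{pmatrix}.
\]
Each half of $Z_t$ is indexed by the vertices of $\Gamma_t$. The absolute row sums of $A_t$ are at most $D+1$, so $\|\tau A_t\|\le1/2$. We take $Y,\xi_{h_0},\xi_{h_1},\xi_0,\xi_1$ to be independent.

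For symmetric $2\times2$ matrices, define
\[
f(P):=P_{1,1}-P_{1,2}^2/P_{2,2}-P_{2,2},\qquad \lambda(Q):=Q_{1,1}+Q_{1,2}-\tfrac34Q_{2,2}.
\]
A Taylor expansion gives, for small $Q$,
\begin{equation}\label{eq:taylor}
f(P_\emptyset+Q)=-\tfrac14+\lambda(Q)+O(\|Q\|^2).
\end{equation}
With $N_t:=u_tv_t^T+v_tu_t^T$, we set
\[
Q^*:=\frac{\rho\,s_1}{m_1(1-\tau^2)}\big(u_1u_1^T+v_1v_1^T+\tau N_1\big)+\rho\,u_0u_0^T,
\qquad \nu_1:=-f(P_\emptyset+Q^*).
\]
We define $\nu_0$ in the same way after exchanging the two coordinates of $Y$ and the labels $0$ and $1$. The whole construction is symmetric under this exchange. By \eqref{eq:taylor}, $\nu_t=1/4+O(\rho)$, which is positive for small $\rho$.

The covariance matrix $\Sigma$ is rational and computable in polynomial time. Since $\|U_t\|^2\le18m_t$, it equals $\operatorname{diag}(\Sigma',I)+O(\tau+\sqrt\rho)$, where
\[
\Sigma'=\begin{pmatrix}P_\emptyset^{-1}&P_\emptyset^{-1}\\P_\emptyset^{-1}&P_\emptyset^{-1}+4I\end{pmatrix}.
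\]
The eigenvalues of $\Sigma'$ are $4\pm\sqrt8$ and $(8\pm\sqrt{40})/3$. They lie in $(1/2,7)$, and so do those of $\Sigma$ when $\tau$ and $\rho$ are small.

\medskip\noindent\emph{Step 2: Conditional precisions.}
Let $e_1,e_2$ be the unit vectors of $\R^2$. For $S\subseteq W$, the precision matrix of $Y$ given $X_S$ is
\[
P(S)=P_\emptyset+\mathbf 1_{\{h_1\in S\}}\nu_1e_1e_1^T+\mathbf 1_{\{h_0\in S\}}\nu_0e_2e_2^T+Q_0(S)+Q_1(S),
\]
where
\[
Q_t(S):=\frac\rho{m_t}\,U_{t,S}^T\,(I-\tau A_{t,S})^{-1}\,U_{t,S}=O(\rho).
\]
Here $U_{t,S}$ consists of the rows of $U_t$ selected by $S$, and $A_{t,S}$ is the corresponding principal submatrix of $A_t$. Let $y_t,y_t'\in\{0,1\}^{m_t}$ indicate the selected variables in the two halves of block $t$, and let $|y_t|$ and $|y_t'|$ count them. The Neumann series yields
\begin{equation}\label{eq:neumann}
Q_t(S)=\frac\rho{m_t}\Big(|y_t|\,u_tu_t^T+|y_t'|\,v_tv_t^T+\tau\,(y_t^TM_ty_t')\,N_t\Big)+O(\rho\tau^2).
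\end{equation}

Consider an ordering with $i<_Gj$, $p(i)=S$ and $p(j)=T\cup\{i\}$. Then
\[
\frac1{a(S)}=P(S)_{1,1}-\frac{P(S)_{1,2}^2}{P(S)_{2,2}},\qquad
\frac1{b(T)}=P(T)_{2,2},\qquad
\varphi(G,\Sigma)=-\frac{P(S)_{1,2}}{P(S)_{2,2}}.
\]
Since $b(T)\le b(S)$, we have $1/a(S)-1/b(T)\le f(P(S))$, with equality for $T=S$. Moreover, $1/b(T)\le5/4+O(\rho)\le2$. Using $\log(q/p)\ge(q-p)/q$ for $q>p>0$, we conclude that
\begin{equation}\label{eq:margin}
f(P(S))<0\quad\Longrightarrow\quad\Delta(G,\Sigma)\ge\tfrac12\,|f(P(S))|.
\end{equation}
Set $\gamma:=\rho\tau\epsilon$.

\medskip\noindent\emph{Step 3: If $i<_Gj$ and $\Delta(G,\Sigma)\le\gamma$, then the effect is close to $1/2$.}
Call $S$ \emph{active} if $h_1\in S$ and $h_0\notin S$. If $S$ contains neither of $h_0,h_1$, both of them, or only $h_0$, then $f(P(S))$ equals $-1/4$, $-1/5$ or $-9/20$, respectively, up to $O(\rho)$. For small $\rho$, \eqref{eq:margin} then gives $\Delta(G,\Sigma)>\gamma$. Thus $\Delta(G,\Sigma)\le\gamma$ forces $p(i)$ to be active. In that case, $\varphi(G,\Sigma)=1/2+O(\rho)$, which lies in $(0.49,0.51)$ for small $\rho$.

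\medskip\noindent\emph{Step 4: If $(\Gamma_1,s_1)$ is a yes-instance, then some ordering with $i<_Gj$ is compatible.}
Choose an independent set of size $s_1$ in $\Gamma_1$. Let $S$ consist of $h_1$, both copies of this independent set in block $1$, and the first half of block $0$. Then
\[
A_{0,S}=0,\qquad A_{1,S}=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad
(I-\tau A_{1,S})^{-1}=\frac{I+\tau A_{1,S}}{1-\tau^2}.
\]
Hence $Q_0(S)+Q_1(S)=Q^*$ exactly, and $f(P(S))=\nu_1+f(P_\emptyset+Q^*)=0$. This says that $a(S)=b(S)$.

\medskip\noindent\emph{Step 5: If $(\Gamma_1,s_1)$ is a no-instance, then every ordering with $i<_Gj$ has $\Delta(G,\Sigma)>\gamma$.}
By Step 3, we may assume that $S=p(i)$ is active. Direct evaluation gives
\[
\begin{array}{cccc}
\toprule
t&\lambda(u_tu_t^T)&\lambda(v_tv_t^T)&\lambda(N_t)\\
\midrule
1&0&0&16\\
0&21/4&-35/4&-17/2\\
\bottomrule
\end{array}
\]
Let $V$ be the set of vertices of $\Gamma_1$ at which both $y_1$ and $y_1'$ equal one, and let $e(V)$ count the edges within $V$. Deleting one endpoint of each such edge leaves an independent set. Therefore,
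\[
y_1^TM_1y_1'\le|V|-e(V)\le\ind(\Gamma_1)\le s_1-\epsilon m_1.
\]
In block $0$, we have $\tau|y_0^TM_0y_0'|\le\tau(D+1)|y_0'|\le|y_0'|/2$. Thus \eqref{eq:neumann} gives
\begin{align*}
\lambda(Q_1(S))&\le16\rho\tau\,(s_1/m_1-\epsilon)+O(\rho\tau^2),\\
\lambda(Q_0(S))&\le\frac\rho{m_0}\Big(\tfrac{21}4|y_0|-\tfrac{35}4|y_0'|+\tfrac{17}4|y_0'|\Big)+O(\rho\tau^2)\le\tfrac{21}4\rho+O(\rho\tau^2).
\end{align*}
On the other hand, $\lambda(Q^*)\ge16\rho\tau s_1/m_1+\tfrac{21}4\rho$. Since $S$ is active, \eqref{eq:taylor} yields
\[
f(P(S))=f\big(P_\emptyset+Q_0(S)+Q_1(S)\big)-f(P_\emptyset+Q^*)\le-16\rho\tau\epsilon+C\rho\tau^2+C\rho^2,
\]
where $C$ depends only on $D$. Choose $\tau\le4\epsilon/C$ and then $\rho\le4\tau\epsilon/C$. Then $f(P(S))\le-8\gamma$, and \eqref{eq:margin} gives $\Delta(G,\Sigma)\ge4\gamma$.

\medskip
By symmetry, Steps 4 and 5 also hold for $(\Gamma_0,s_0)$ and orderings with $j<_Gi$. Suppose now that exactly one instance is a yes-instance. Then $\Sigma\in\MP$ by Step 4, and all orderings with the other direction have $\Delta(G,\Sigma)>\gamma$ by Step 5. Together with Step 3, this proves the lemma.
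\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\gamma$ be the constant from Lemma~\ref{lem:gadget}.

(a) For $k\in\{i,j\}$ and a set $R\not\ni k$, the variable $n\widehat\Sigma_{k,k|R}/\Sigma_{k,k|R}$ is chi-squared with $n-|R|$ degrees of freedom. By the standard tail bounds, there are absolute constants $c,c'>0$ such that, for $n\ge c'd/\gamma$,
\[
P_\Sigma\Big(\big|\log\widehat\Sigma_{k,k|R}-\log\Sigma_{k,k|R}\big|>\gamma/4\Big)\le2e^{-cn\gamma^2}.
\]
There are $2^d$ pairs $(k,R)$. For $K$ a sufficiently large multiple of $\gamma^{-2}$, a union bound shows that, with probability at least $1-\delta$, we have $|\Delta(G,\widehat\Sigma)-\Delta(G,\Sigma)|\le\gamma/2$ for all $G$. Let $G^*$ be compatible with $\Sigma$. On this event,
\[
\Delta(\widehat G,\Sigma)\le\Delta(\widehat G,\widehat\Sigma)+\gamma/2\le\Delta(G^*,\widehat\Sigma)+\gamma/2\le\gamma.
\]
The claim follows from the definitions of $\HH_0$ and $\HH_1$.

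(b) We use the self-reduction for promise problems of Even, Selman and Yacobi \cite{Even}. Given a 3-CNF formula, set its first variable to $0$ and to $1$. Apply Theorem~\ref{thm:pcp} to the two resulting formulas and Lemma~\ref{lem:gadget} to the two instances. Ask which class contains $\Sigma$, and assign the value $t$ to the variable if the answer is $\HH_t$. If exactly one of the two formulas is satisfiable, then the promise holds and the answer selects that formula. If both are satisfiable, either answer preserves satisfiability. We repeat this for each variable and check the final assignment. It satisfies the original formula if and only if that formula is satisfiable.

For a formula with $L$ clauses, the reduction makes at most $3L$ queries, each of dimension $d=O(L\operatorname{polylog}L)$. This also proves the running-time statement at the end of Section~\ref{sec:hard}.

(c) Suppose that such a test exists. For fixed $d$, it reads a bounded number of observations, so its rejection probability is continuous in $\Sigma$. The classes $\HH_t$ are relatively open in $\MP$, and the complement of a null set is dense in each $\MP(G)$. Hence the bounds $\alpha$ and $\alpha'$ hold at every point of $\HH_0$ and $\HH_1$, respectively.

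The matrices from Lemma~\ref{lem:gadget} are rational and have eigenvalues in $(1/2,7)$. The rounded sample that the test reads can therefore be simulated in polynomial time up to exponentially small total variation error. We run the test on $O(\log L)$ independent samples and compare the rejection frequency with $(\alpha+\alpha')/2$. By Hoeffding's inequality, this answers each query in (b) that satisfies the promise with error probability at most $1/(9L)$. The reduction then finds a satisfying assignment with probability at least $2/3$ if one exists, and it never accepts an unsatisfiable formula. Thus $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
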